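# The Exact Range of Relaxation Sequences in Relaxed Projective Methods for Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine all prescribed real sequences $\{\lambda_k\}$ of relaxation parameters for which the self-adaptive relaxed CQ iteration solves every consistent split feasibility problem in Euclidean spaces. They are exactly those with $\sum_k\operatorname{dist}(\lambda_k,[0,2])<\infty$ and $\sum_k\max\{\lambda_k(2-\lambda_k),0\}=\infty$. If the first series diverges, the iterates tend to infinity for a single convex inequality in the plane, which depends on the sequence. This happens however rare the exceptional steps are. The projective method of Saelii, Kesornprom and Cholamjiak turns out to be this iteration with possibly negative parameters. Their convergence theorem therefore fails as stated, and we obtain its exact replacement. For polyhedral constraint functions and $\sup_k\lambda_k<2$, we prove a different exact criterion, under which forward steps can compensate for backward ones.

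**MSC:** 47H09; 65K05; 90C25

**Keywords:** split feasibility problem; subgradient projection; Polyak stepsize; negative steps; long steps; lower bound

## 1. Introduction

Given a real $M\times N$ matrix $A$ and convex functions $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$, put $C=\{c\le0\}$ and $Q=\{q\le0\}$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$

Byrne's CQ algorithm [2] projects onto $C$ and $Q$. In 2004, Yang [3] used instead the half-spaces
$$C_k=\{x: c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y: q(Ax_k)+\langle\eta_k,y-Ax_k\rangle\le0\},\tag{1.1}$$
where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(Ax_k)$. Write
$$f_k(x)=\tfrac12\|(I-P_{Q_k})Ax\|^2,\qquad F_k(x)=A^T(I-P_{Q_k})Ax.$$
In the next two algorithms, a quotient with zero denominator is read as zero.

In 2012, López et al. [4] removed the need to know $\|A\|$.

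**Algorithm 1.1.** For $0<\rho_k<4$, compute
$$y_k=x_k-\frac{\rho_kf_k(x_k)}{\|F_k(x_k)\|^2}F_k(x_k),\qquad x_{k+1}=P_{C_k}y_k.$$

They obtained convergence under $\liminf_k\rho_k(4-\rho_k)>0$. In 2020, Saelii, Kesornprom and Cholamjiak [5] added a correction step.

**Algorithm 1.2.** For $0<\rho_k<4$ and $0<t_k<2$, take $y_k$ as above and compute
$$\alpha_k=\frac{\langle F_k(x_k)-F_k(y_k),y_k-x_k\rangle}{\|F_k(y_k)\|^2},\qquad x_{k+1}=P_{C_k}\big(y_k-t_k\alpha_kF_k(y_k)\big).$$

Theorem 3.2 of [5] asserts convergence when $\Gamma\neq\emptyset$, $\liminf_k\rho_k(4-\rho_k)>0$ and $\liminf_kt_k(2-t_k)>0$. Its proof passes from (3.5) to (3.6) in [5] as if $\alpha_k\ge0$, whereas monotonicity of $F_k$ gives $\alpha_k\le0$. We shall see that both algorithms perform Polyak's subgradient step [6] with a relaxation parameter $\lambda_k$, and that $\lambda_k$ can be negative in Algorithm 1.2. To find the true range of that algorithm, one must decide whether enough forward steps can make up for occasional backward steps.

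The classical theory [6, 7, 8] keeps $\lambda_k$ in $[0,2]$, but several recent results show that leaving the classical range can help. Grimmer [9] and Altschuler and Parrilo [10] accelerated smooth gradient descent by occasional long steps. Shugart and Altschuler [11] made gradient descent-ascent converge by using negative steps. Closest to our setting, Combettes and Madariaga [12] proved almost sure convergence theorems for half-space projection methods whose random positive relaxations may exceed $2$.

On the negative side, Santamaria [13] gave a necessary and sufficient condition on prescribed relaxations for an extended Douglas–Rachford method, assuming that they stay in the admissible interval. For the Polyak step, He et al. [14] proved tight rates with constant relaxation, and Orabona and D'Orazio [15] found cycles when the target value is not attained. Bolte and Pauwels [16] built planar convex functions around prescribed trajectories to obtain counterexamples for other methods. We follow that general strategy with a different construction.

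In this paper, we characterize the convergent relaxation sequences among all prescribed real sequences (Theorem 3.2). Sufficiency is a standard quasi-Fejér argument [8]. Our contribution is the converse, which to our knowledge is new: for every sequence whose distances to $[0,2]$ are not summable, there is a planar problem on which the iterates tend to infinity. For nonsummable backward steps and $\lambda_k\le2$, we also find the exact worst-case growth, and the forward steps do not reduce it at all (Theorem 3.7). We do not control the growth of the functions in these examples. Theorem 3.9 shows that the criterion changes for polyhedral functions.

## 2. Preliminaries

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and $B(x,\varepsilon)$ denotes an open ball. A finite convex function on a Euclidean space is continuous, and its subgradients are bounded on bounded sets [17]. If $K$ is closed and convex and $z\in K$, then
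$$\|P_Kx-z\|^2\le\|x-z\|^2-\|P_Kx-x\|^2.\tag{2.1}$$

**Lemma 2.1** (Hoffman [18]). *If $c$ and $q$ are maxima of finitely many affine functions and $\Gamma\ne\emptyset$, there is $L>0$ such that $\operatorname{dist}(x,\Gamma)\le L\max\{c(x),q(Ax),0\}$ for all $x$.*

**Lemma 2.2.** *Let $K\subset\mathbb R^2$ be closed and convex, and let $g:\mathbb R^2\to\mathbb R$ be convex. Suppose that $g(p)=0$ at some $p\in K$ and that $g>0$ on $K\setminus\{p\}$. Then for each $\varepsilon>0$ there is $m>0$ such that $g(x)\ge m(1+\|x\|)$ on $K\setminus B(p,\varepsilon)$.*

*Proof.* We may assume that this set is nonempty. Let $m'>0$ be the minimum of $g$ on $\{x\in K:\|x-p\|=\varepsilon\}$. Convexity gives $g(x)\ge m'\|x-p\|/\varepsilon$ on $K\setminus B(p,\varepsilon)$, and the claim follows. ■

We also use the well-known smooth maximum (see [19]). For $\delta>0$, fix an even convex $C^\infty$ function $\chi_\delta$ with $\chi_\delta(t)=|t|$ for $|t|\ge\delta$, and put
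$$\operatorname{max}_\delta(a,b)=\tfrac12\big(a+b+\chi_\delta(a-b)\big).$$
This function is convex, $C^\infty$ and nondecreasing in each variable. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge\delta$.

## 3. The Relaxed Iteration and Its Exact Convergence Criterion

We work under the following conditions.

(H1) The functions $c$ and $q$ are finite and convex, and $\Gamma\neq\emptyset$.

(H2) The real sequence $\{\lambda_k\}_{k\ge0}$ is fixed independently of the problem.

**Algorithm 3.1.** Choose $x_0\in\mathbb R^N$. Given $x_k$, choose subgradients as in (1.1) and compute
$$x_{k+1}=P_{C_k}(x_k-\lambda_kd_k),\qquad d_k=\begin{cases}\dfrac{q(Ax_k)}{\|A^T\eta_k\|^2}A^T\eta_k,&q(Ax_k)>0,\\[2mm]0,&q(Ax_k)\le0.\end{cases}$$

For $z\in\Gamma$, the subgradient inequality gives $\langle A^T\eta_k,x_k-z\rangle\ge q(Ax_k)$. Hence $d_k$ is well defined, and
$$\langle d_k,x_k-z\rangle\ge\|d_k\|^2,\qquad\|d_k\|\le\operatorname{dist}(x_k,\Gamma).\tag{3.1}$$

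We call $\{\lambda_k\}$ *universally convergent* if $\{x_k\}$ converges to a point of $\Gamma$ for every problem satisfying (H1), every $x_0$ and every choice of subgradients. *Universally bounded* is defined in the same way.

A *planar problem* is one with $N=M=2$, $A=I$ and $c\equiv-1$ that satisfies (H1). It is just one inequality $q(x)\le0$ in $\mathbb R^2$. Put
$$e_k=\operatorname{dist}(\lambda_k,[0,2])=\lambda_k^-+(\lambda_k-2)^+,\qquad\gamma_k=\big(\lambda_k(2-\lambda_k)\big)^+\in[0,1].$$

**Theorem 3.2.** *Let $\{\lambda_k\}$ be any real sequence.*

*(i) It is universally bounded if and only if $\sum_ke_k<\infty$.*

*(ii) It is universally convergent if and only if $\sum_ke_k<\infty$ and $\sum_k\gamma_k=\infty$.*

*Whenever a condition fails, there is a planar counterexample in which $q$ is differentiable at every iterate. If $\sum_ke_k=\infty$, it can be chosen with $\|x_k\|\to\infty$.*

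We first give the upper estimates, then the constructions, and then complete the proof.

**Lemma 3.3.** *Let $z\in\Gamma$ and $r_k=\|x_{k+1}-x_k+\lambda_kd_k\|$. Then*
$$\|x_{k+1}-z\|\le\|x_k-z\|+e_k\operatorname{dist}(x_k,\Gamma),\tag{3.2}$$
$$\|x_{k+1}-z\|^2\le(1+e_k)^2\|x_k-z\|^2-\gamma_k(\|d_k\|^2+r_k^2),\tag{3.3}$$
$$q(Ax_k)\le\|A^T\eta_k\|\,\|d_k\|,\qquad c(x_k)\le\|\xi_k\|\,(|\lambda_k|\,\|d_k\|+r_k).\tag{3.4}$$
*In particular,*
$$\operatorname{dist}(x_k,\Gamma)\le\operatorname{dist}(x_0,\Gamma)\prod_{j<k}(1+e_j).\tag{3.5}$$

*Proof.* For $\lambda\ge0$, (3.1) yields
$$\|x_k-\lambda d_k-z\|^2\le\|x_k-z\|^2-\lambda(2-\lambda)\|d_k\|^2.\tag{3.6}$$
If $\lambda_k\in[0,2]$, then (3.2) and (3.3) follow from (3.6) and (2.1), since $z\in C_k$. Otherwise $\gamma_k=0$. Applying (3.6) at the endpoint of $[0,2]$ nearest to $\lambda_k$ gives
$$\|x_k-\lambda_kd_k-z\|\le\|x_k-z\|+e_k\|d_k\|,$$
and both inequalities follow from (2.1) and (3.1).

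The estimates (3.4) come from the definition of $d_k$ and from $x_{k+1}\in C_k$. For (3.5), take $z=P_\Gamma x_k$ in (3.2). ■

If $\psi$ is differentiable at $x$, with $\psi(x)>0$ and $\nabla\psi(x)\neq0$, write
$$T^\psi_\lambda x=x-\lambda\frac{\psi(x)}{\|\nabla\psi(x)\|^2}\nabla\psi(x).$$
The next lemma uses up any finite list of positive parameters inside an arbitrarily small ball, and then releases the iterate to a prescribed point.

**Lemma 3.4.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and bounded below. Let $\ell$ be a nonconstant affine function with $\ell(p)=\varphi(p)>0$, let $\mu\neq0$, and put $p^+=T^\ell_\mu p$. Suppose that a unit vector $n$, a number $m>0$ and a set $E$ satisfy*
$$\ell(x)\le\varphi(x)-m(1+\|x\|),\qquad\langle n,x-p\rangle\le-m\qquad(x\in E).\tag{3.7}$$
*Let $\nu_1,\dots,\nu_h>0$, where $h\ge0$, and let $\varepsilon>0$. Then there are points $z_0=p,z_1,\dots,z_h\in B(p,\varepsilon)$ and a convex $C^\infty$ function $\psi$ such that*

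*(a) $\psi(z_i)>\max\{\varphi(z_i),0\}$ for $0\le i\le h$;*

*(b) $T^\psi_{\nu_i}z_{i-1}=z_i$ for $1\le i\le h$, and $T^\psi_\mu z_h=p^+$;*

*(c) $\psi\le\varphi-m/4$ on $E$.*

*Proof.* Put $V=\varphi(p)$. Choose $U_1>\dots>U_{h+1}>V$ so close to $V$ that $(1-\nu_i)U_i<V$ for $i\le h$ and
$$|(U_{h+1}/V-1)\ell(x)|\le\tfrac m4(1+\|x\|)\qquad(x\in\mathbb R^2).$$
For a small $\tau>0$ and $1\le i\le h$, define
$$\sigma_i=\tau^{h+1-i},\qquad z_i=z_{i-1}-\nu_i\sigma_in,\qquad L_i(x)=U_i\Big(1+\frac{\langle n,x-z_{i-1}\rangle}{\sigma_i}\Big).$$
Define also
$$L_{h+1}(x)=U_{h+1}\Big(1+\mu\frac{\langle z_h-p^+,x-z_h\rangle}{\|z_h-p^+\|^2}\Big).$$
As $\tau\to0$, every $z_i$ tends to $p\neq p^+$, so $L_{h+1}$ is well defined for small $\tau$. Direct substitution gives
$$L_{j+1}(z_j)=U_{j+1},\qquad T^{L_i}_{\nu_i}z_{i-1}=z_i,\qquad T^{L_{h+1}}_\mu z_h=p^+.$$
Since $\nabla\ell=\mu V(p-p^+)/\|p-p^+\|^2$, the coefficients of $L_{h+1}$ tend to those of $(U_{h+1}/V)\ell$.

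We claim that, for small $\tau$, the function $L_{j+1}$ is strictly larger at $z_j$ than $\varphi$ and all the other $L_i$. First, $\varphi(z_j)\to V<U_{j+1}$. If $i\le j$, then
$$L_i(z_j)\le L_i(z_i)=(1-\nu_i)U_i<V.$$
If $i\ge j+2$, then $L_i(z_j)\to U_i<U_{j+1}$. For $i\le h$ this limit holds because $\sigma_l/\sigma_i\to0$ when $l<i$. For $i=h+1$ it follows from the convergence of the coefficients. This proves the claim.

By (3.7), $L_{h+1}\le\varphi-m/2$ on $E$ for small $\tau$. For $i\le h$ and $x\in E$,
$$L_i(x)\le U_i\Big(1+\frac{\|p-z_{i-1}\|-m}{\sigma_i}\Big),$$
and the right side tends to $-\infty$. Since $\varphi$ is bounded below, we can fix $\tau$ so that all $z_i$ lie in $B(p,\varepsilon)$ and $\psi_0=\max_iL_i$ satisfies (a), (b) and $\psi_0\le\varphi-m/2$ on $E$.

The function $\psi_0$ is convex, Lipschitz, and affine near each $z_j$. Convolve it with a smooth radial probability density of sufficiently small support. This preserves convexity, changes nothing near the $z_j$, and changes all values by at most $m/4$. The result is the required $\psi$. ■

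We now describe the trajectories into which infinitely many such delays can be inserted. A zero parameter does nothing in a planar problem, so zero parameters are deleted in all the constructions below.

**Definition 3.5.** Let $\varphi:\mathbb R^2\to\mathbb R$ be convex, bounded below and $C^\infty$ on $\{\varphi>0\}$, with $\varphi(0)\le0$. Consider points $p_k$ with $\varphi(p_k)>0$ and $\|p_k\|\to\infty$. Suppose that each index $k$ is assigned one of three types.

- *Ordinary:* $p_{k+1}=T^\varphi_{\lambda_k}p_k$.
- *Corner:* $p_{k+1}=T^{\ell_k}_{\lambda_k}p_k$ for a nonconstant affine $\ell_k$ with $\ell_k(p_k)=\varphi(p_k)$.
- *Delay:* $\lambda_k>0$, $p_{k+1}=p_k$, and $k+1$ is a delay or a corner.

Every run of delays is then finite and is followed by a corner. The *block* $I_k$ of a corner $k$ consists of $k$ and the run of delays just before it. We call $\{p_k\}$ a *skeleton* if each corner $k$ has a unit vector $n_k$ and numbers $m_k,R_k>0$ with the following properties.

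(S1) Condition (3.7) holds for $(\ell_k,p_k,n_k,m_k)$ on $\{p_j:j\notin I_k\}\cup\{x:\|x\|\le R_k\}$.

(S2) For every $R$, only finitely many corners have $R_k\le R$.

**Lemma 3.6.** *For every skeleton there is a finite convex $q\ge\varphi$ that equals $\varphi$ on $\{\|x\|\le\inf_kR_k\}$ and is $C^\infty$ on every open set on which $\varphi$ is $C^\infty$. It can be chosen so that the iterates for the planar problem $q\le0$, started at $x_0=p_0$, are points of differentiability of $q$ and satisfy $\|x_k-p_k\|\le1/2$.*

*Proof.* For each $j$ choose $\varepsilon_j\in(0,1/2]$ such that, for every corner $k$ with $j\notin I_k$, the inequalities in (S1) hold on $B(p_j,\varepsilon_j)$ with $m_k/2$ in place of $m_k$. This is possible: by (S2), the ball $B(p_j,1/2)$ lies in $\{\|x\|\le R_k\}$ for all but finitely many corners, and continuity handles the others.

For a corner $k$, put
$$E_k=\{\|x\|\le R_k\}\cup\bigcup_{j\notin I_k}B(p_j,\varepsilon_j).$$
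Apply Lemma 3.4 at $p_k$, with $E=E_k$, $m=m_k/2$, $\varepsilon=\varepsilon_k$, $\mu=\lambda_k$ and the parameters of the delays in $I_k$. We obtain a function $\psi_k$ and points of $B(p_k,\varepsilon_k)$, which we label in order as $x_j$, $j\in I_k$. For ordinary $j$, put $x_j=p_j$. Choose $0<\delta_k\le m_k/8$ with $\delta_k<\psi_k(x_j)-\varphi(x_j)$ for all $j\in I_k$.

List the corners as $k_1<k_2<\cdots$ and define
$$q_0=\varphi,\qquad q_i=\operatorname{max}_{\delta_{k_i}}(q_{i-1},\psi_{k_i}).$$
These functions are convex, and $q_i\ge q_{i-1}\ge\varphi$. By Lemma 3.4(c), $q_i=q_{i-1}$ on $E_{k_i}$. By (S2), the sequence is therefore eventually constant on each bounded set. Its limit $q$ is finite and convex, has the stated smoothness, and equals $\varphi$ on the stated ball. In particular, $q(0)\le0$.

If $j$ is ordinary, then $B(p_j,\varepsilon_j)$ lies in every $E_k$, so $q=\varphi$ near $x_j$. If $k$ is a corner, then $B(p_k,\varepsilon_k)\subset E_{k'}$ for every other corner $k'$. On this ball we thus have $q=\operatorname{max}_{\delta_k}(\varphi,\psi_k)$, which equals $\psi_k$ near each $x_j$ with $j\in I_k$. The first point of that block is $p_k$, and its last step leads to $p_{k+1}=x_{k+1}$. Hence $x_{j+1}=T^q_{\lambda_j}x_j$ for all $j$. ■

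Our first skeleton deals with backward steps.

**Theorem 3.7.** *Suppose that $\sum_k\lambda_k^-=\infty$, and let $0<\varepsilon<1$. There are a planar problem with $q\in C^\infty(\mathbb R^2)$ and $\Gamma=\{(u,v):u^2+2v^2\le3\}$, and a point $x_0\notin\Gamma$, such that*
$$\operatorname{dist}(x_k,\Gamma)\ge(1-\varepsilon)\operatorname{dist}(x_0,\Gamma)\prod_{j<k}(1+\lambda_j^-)\qquad\text{for all }k.$$
*If all $\lambda_k\le2$, this matches (3.5) within the factor $1-\varepsilon$ at every iteration.*

*Proof.* Let $S=\sqrt{1+u^2+2v^2}$ and $\varphi(u,v)=S-2$. This function is smooth and strictly convex, and $\{\varphi\le0\}$ is the stated ellipse. Write $p_k=(u_k,v_k)$, and take $u_0=20$ and $v_0\ge20$. Let $k$ be a delay if $\lambda_k>0$. Let it be a corner if $\lambda_k<0$, with $\ell_k$ the affine tangent of $\varphi$ at $p_k$.

At a corner with $p_k=(u,v)$ we have
$$p_{k+1}=\big((1+s)u,(1+2s)v\big),\qquad s=\lambda_k^-\frac{S(S-2)}{u^2+4v^2}.$$
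Since $u^2+4v^2\le2S^2$ and $S>v\ge20$, we get $2s\ge\lambda_k^-(1-2/v)$. Consequently,
$$u_{k+1}\ge(1+\lambda_k^-/4)u_k,\qquad v_{k+1}-2\ge(1+\lambda_k^-)(v_k-2).\tag{3.8}$$
Both coordinates therefore tend to infinity.

The edge leaving $(u,v)$ has slope $2v/u$, and $v/u\ge1$ increases strictly at each corner. Thus the distinct points $p_k$ are the vertices of a polygonal graph with strictly increasing slopes. At the corner $p_k=(u,v)$, choose $a\in[3v/(2u),2v/u)$ larger than the slope of the incoming edge, if there is one. Put
$$n_k=\frac{(a,-1)}{\sqrt{1+a^2}},\qquad R_k=\frac u5\ge4.$$
The function $\langle n_k,\cdot\rangle$ increases strictly along every earlier edge and decreases strictly along every later edge. Hence $\sup_{j\notin I_k}\langle n_k,p_j-p_k\rangle<0$. Moreover, $a\ge1$ and $v\le2au/3$, so
$$\langle n_k,p_k\rangle=\frac{au-v}{\sqrt{1+a^2}}\ge\frac{u}{3\sqrt2}>R_k.$$
This gives the second inequality required in (S1), and shows that the set in (S1) avoids a neighborhood of $p_k$. Lemma 2.2, applied to $\varphi-\ell_k$ on $\mathbb R^2$, gives the first inequality. Condition (S2) holds because $u_k\to\infty$.

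Lemma 3.6 now provides a smooth $q\ge\varphi$ with $q=\varphi$ on $\{\|x\|\le4\}$. Thus $\Gamma$ is the stated ellipse, and
$$\operatorname{dist}(x_k,\Gamma)\ge v_k-\tfrac12-\sqrt{3/2}\ge v_k-2,\qquad\operatorname{dist}(x_0,\Gamma)\le v_0+20.$$
By (3.8), it suffices to choose $v_0$ with $v_0-2\ge(1-\varepsilon)(v_0+20)$. ■

Long steps need a different skeleton, since $\lambda_k-2$ may tend to zero and negative steps may occur between the long ones.

**Theorem 3.8.** *Suppose that $\sum_k\lambda_k^-<\infty$ and $\sum_k(\lambda_k-2)^+=\infty$. There are a planar problem and an initial point such that $q$ is differentiable at every iterate and $\|x_k\|\to\infty$.*

*Proof.* Call $k$ *long* if $\lambda_k>2$. Working backward from each long index, define
$$H_k=1\ \text{ if $k$ is long},\qquad H_k=\max\{1,|1-\lambda_k|H_{k+1}\}\ \text{ otherwise}.$$
Then $1\le H_k\le H:=\prod_j(1+\lambda_j^-)<\infty$. Since zero parameters have been deleted, $H_k=1$ implies $\lambda_k>0$. Put
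$$\theta=\frac1{2H},\qquad G(v)=\theta\big(|v|-\log(1+|v|)\big),\qquad K=\{(u,v):u\ge G(v)\},$$
and let $\varphi(u,v)=|v|$. The function $G$ is even, $C^1$ and strictly convex, with
$$G'(v)=\frac{\theta v}{1+|v|},\qquad vG'(v)-G(v)=\theta\Big(\log(1+|v|)-\frac{|v|}{1+|v|}\Big).\tag{3.9}$$

*Step 1: the points.* Starting with $v_0=1$, we construct $p_k=(u_k,v_k)$ so that
$$u_k=G(H_kv_k)>0.\tag{3.10}$$
Thus $p_k\in K$, and $p_k\in\partial K$ exactly when $H_k=1$. The factor $H_k$ leaves room for the negative steps still to come.

If $H_k>1$, let $k$ be ordinary. Then $p_{k+1}=(u_k,(1-\lambda_k)v_k)$, and (3.10) is preserved because $H_k=|1-\lambda_k|H_{k+1}$. If $H_k=H_{k+1}=1$ and $k$ is not long, let $k$ be a delay. This also preserves (3.10), and $k+1$ is not ordinary.

Every remaining index is a corner. At such an index write $p_k=(u,v)$ and $\lambda=\lambda_k>0$, so that $u=G(v)$. Put $g_k=(-1,G'(v))$. We look for $W>0$ such that
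$$\ell_k(x)=\operatorname{sgn}(v)\,x^{(2)}+W\langle g_k,x-p_k\rangle\tag{3.11}$$
preserves (3.10), where $x^{(2)}$ is the second coordinate of $x$. By symmetry, assume that $v>0$. With $a=G'(v)\in(0,\theta)$ and $D=W^2+(1+aW)^2$, the coordinates of $T^{\ell_k}_\lambda p_k$ are
$$\tilde u(W)=u+\frac{\lambda vW}{D},\qquad\tilde v(W)=v\Big(1-\frac{\lambda(1+aW)}D\Big).$$
We need a positive zero of $\Phi(W)=G(H_{k+1}\tilde v(W))-\tilde u(W)$.

If $k$ is long, then $\Phi(0)>0$ and $\tilde v(0)<0$. Since $\tilde v(W)\to v>0$ as $W\to\infty$, the function $\tilde v$ has a first positive zero $W_0$, and $\Phi(W_0)=-\tilde u(W_0)<0$. Choose a zero $W\in(0,W_0)$ of $\Phi$. For this choice, $\tilde v(W)<0$.

If $k$ is not long, then $H_{k+1}>1$ and $|1-\lambda|H_{k+1}\le1$. Hence $\Phi(0)\le0$, while
$$\Phi'(0)=\lambda v\big(aH_{k+1}G'(H_{k+1}\tilde v(0))-1\big)\le\lambda v(H\theta^2-1)<0.$$
Also $\Phi(W)\to G(H_{k+1}v)-G(v)>0$ as $W\to\infty$. So $\Phi$ again has a positive zero.

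This completes the construction. The coordinate $u_k$ increases strictly at corners and is unchanged at all other indices.

*Step 2: $u_k\to\infty$.* Suppose not. Then the increments $\Delta_k=u_{k+1}-u_k$ are summable. Consider a long index, with the notation above and $W=W_k$. Since $G(v)=u\ge u_0\ge G(1)$, we have $v\ge1$ and $a\ge\theta/2$. From $\tilde v(W)<0$ we get $\lambda/D>1/(1+aW)$, and so
$$\Delta_k=\frac{\lambda vW}D\ge\frac{W}{1+W}.$$
Thus the numbers $W_k$ are summable over the long indices. By convexity,
$$u+\Delta_k=G(H_{k+1}\tilde v(W))\ge G(|\tilde v(W)|)\ge u+a(|\tilde v(W)|-v).$$
Therefore
$$\frac{\lambda(1+aW)}D=1+\frac{|\tilde v(W)|}v\le2+\frac{2\Delta_k}\theta.$$
Since $D/(1+aW)\le1+W+W^2$, we obtain
$$\lambda_k\le(2+2\Delta_k/\theta)(1+W_k+W_k^2).$$
It follows that $\sum_k(\lambda_k-2)^+<\infty$, a contradiction.

*Step 3: conditions (S1) and (S2).* For a corner $k$, put $n_k=g_k/\|g_k\|$ and $R_k=\frac12\langle n_k,p_k\rangle$. Along the corners, $G(v_k)=u_k\to\infty$. Since $\|g_k\|\le\sqrt2$, (3.9) shows that $R_k>0$ and $R_k\to\infty$. This is (S2).

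If $j\notin I_k$, then $p_j\ne p_k$. Indeed, ordinary points lie in the interior of $K$, and different blocks have different first coordinates. Since $\|p_j\|\to\infty$, these points avoid a neighborhood of $p_k$. By strict convexity of $G$, the affine function $-\langle g_k,x-p_k\rangle$ is positive on $K\setminus\{p_k\}$. Lemma 2.2 gives $m>0$ such that
$$\langle g_k,x-p_k\rangle\le-m(1+\|x\|)$$
at every $x=p_j$ with $j\notin I_k$. After decreasing $m$, this also holds for $\|x\|\le R_k$, where $\langle n_k,x-p_k\rangle\le-R_k$. Finally, (3.11) gives
$$\ell_k(x)\le\varphi(x)+W_k\langle g_k,x-p_k\rangle$$
with $W_k>0$. Both inequalities in (S1) follow, and Lemma 3.6 finishes the proof. ■

*Proof of Theorem 3.2.* If $\sum_ke_k=\infty$, then Theorem 3.7 or Theorem 3.8 applies. Assume from now on that $\sum_ke_k<\infty$.

By (3.2), $\{x_k\}$ is bounded and $\|x_k-z\|$ converges for each $z\in\Gamma$. This proves (i). Summing (3.3) gives $\sum_k\gamma_k(\|d_k\|^2+r_k^2)<\infty$. If $\sum_k\gamma_k=\infty$, there is a subsequence along which $\lambda_k\in(0,2)$, $d_k\to0$, $r_k\to0$ and $x_k\to\bar x$. By (3.4) and the boundedness of the subgradients, $\bar x\in\Gamma$. Since $\|x_k-\bar x\|$ converges, the whole sequence tends to $\bar x$.

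Suppose instead that $\sum_k\gamma_k<\infty$. Then
$$\sum_k\big|1-(1-\lambda_k)^2\big|=\sum_k\big(\gamma_k+e_k(2+e_k)\big)<\infty.$$
Hence, for some $k_0$, all the products $\prod_{k_0\le j<k}|1-\lambda_j|$ lie in $[1/2,2]$. Take the convex function $q(u,v)=|v|$ for $|v|\le1$ and $q(u,v)=\exp(|v|-1)$ for $|v|\ge1$. The planar iteration is
$$u_{k+1}=u_k,\qquad v_{k+1}=v_k-\lambda_kP_{[-1,1]}v_k.$$
Each map $v_k\mapsto v_{k+1}$ is a bounded continuous perturbation of the identity, so it is onto. Choose $v_0$ for which $v_{k_0}=1/2$. By induction, $1/4\le|v_k|\le1$ for all $k\ge k_0$, so the iterates stay away from $\Gamma=\{v=0\}$. No earlier $v_k$ is zero, because zero is a fixed point. Thus $q$ is differentiable at every iterate. ■

The constructions in Theorems 3.7 and 3.8 use infinitely many affine pieces. With finitely many pieces, backward steps can be compensated.

**Theorem 3.9.** *Suppose that $\sup_k\lambda_k<2$, and put*
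$$\Lambda_k=\sum_{j<k}\lambda_j^+,\qquad\Theta_k=\sum_{j<k}\log(1+\lambda_j^-).$$
*Consider the consistent problems in which $c$ and $q$ are maxima of finitely many affine functions. Algorithm 3.1 converges to a solution of each of them, for all initial points and choices of subgradients, if and only if $\Lambda_k\to\infty$ and $\Theta_k/\Lambda_k\to0$.*

*Proof.* Assume the two conditions, and write $D_k=\operatorname{dist}(x_k,\Gamma)$. The subgradients are globally bounded. Lemma 2.1 and (3.4) therefore give a constant $L'$ with $D_k^2\le L'(\|d_k\|^2+r_k^2)$ whenever $\lambda_k>0$. For these indices, $\gamma_k\ge(2-\sup_j\lambda_j)\lambda_k$. Taking $z=P_\Gamma x_k$ in (3.3), we find $\kappa>0$ with $D_{k+1}\le\exp(-\kappa\lambda_k)D_k$. At the other indices, $D_{k+1}\le(1+\lambda_k^-)D_k$. Hence
$$D_k\le D_0\exp(\Theta_k-\kappa\Lambda_k)\to0.$$
For large $k$ with $\lambda_k<0$, we have $\kappa\Lambda_k=\kappa\Lambda_{k+1}\ge2\Theta_{k+1}$, so
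$$e_kD_k\le D_0\frac{\exp\Theta_{k+1}-\exp\Theta_k}{\exp(2\Theta_{k+1})}\le D_0\big(\exp(-\Theta_k)-\exp(-\Theta_{k+1})\big).$$
Thus $\sum_ke_kD_k<\infty$. Iterating (3.2) with $z=P_\Gamma x_k$ gives $\|x_l-x_k\|\le2D_k+\sum_{j\ge k}e_jD_j$ for $l>k$. So $\{x_k\}$ is Cauchy, and its limit lies in $\Gamma$.

Conversely, take $A=I$, $c(u,v)=-u$, $q(u,v)=|v|+w|u|$ with $w\ge2$, and $x_0=(0,1)$. Then $\Gamma=\{0\}$ and $C_k=\{u\ge0\}$. At a point $(0,v)$ with $v>0$, choose $\eta_k=(w,1)$ if $\lambda_k>0$, and $\eta_k=(0,1)$ otherwise. We get $x_k=(0,v_k)$, where
$$v_k=\prod_{j<k}(1+\lambda_j^-)\Big(1-\frac{\lambda_j^+}{1+w^2}\Big)\ge\exp\Big(\Theta_k-\frac{2\Lambda_k}{1+w^2}\Big).$$
If $v_k\to0$ for every $w$, then $\Lambda_k\to\infty$ and $\limsup_k\Theta_k/\Lambda_k\le2/(1+w^2)$ for every $w$. ■

We now return to the two algorithms of the introduction.

**Corollary 3.10.** *Under (H1), Algorithm 1.1 is Algorithm 3.1 with $\lambda_k=\rho_k/2$, and Algorithm 1.2 is Algorithm 3.1 with*
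$$\lambda_k=\begin{cases}\dfrac{\rho_k}2\Big(1-\dfrac{t_k\rho_k}{2-\rho_k}\Big),&0<\rho_k<2,\\[2mm]\rho_k/2,&2\le\rho_k<4.\end{cases}\tag{3.12}$$
*For prescribed parameters, Algorithm 1.2 is therefore universally convergent if and only if*
$$\sum_k\lambda_k^-<\infty\qquad\text{and}\qquad\sum_k\lambda_k^+(2-\lambda_k)=\infty.$$
*For constant parameters with $\rho<2$, this means $(1+t)\rho<2$.*

*Proof.* If $q(Ax_k)\le0$, all three algorithms give $P_{C_k}x_k$. Otherwise, put $\ell(x)=q(Ax_k)+\langle A^T\eta_k,x-x_k\rangle$. Since $Q_k$ is a half-space,
$$f_k(x)=\frac{(\ell(x)^+)^2}{2\|\eta_k\|^2},\qquad F_k(x)=\frac{\ell(x)^+}{\|\eta_k\|^2}A^T\eta_k.$$
Hence $y_k=x_k-\frac{\rho_k}2d_k$ and $F_k(y_k)=(1-\rho_k/2)^+F_k(x_k)$. If $\rho_k\ge2$, the denominator of $\alpha_k$ vanishes, and the correction is omitted by our convention. If $\rho_k<2$, then $F_k(x_k)-F_k(y_k)=\frac{\rho_k}{2-\rho_k}F_k(y_k)$. As $y_k-x_k$ is parallel to $F_k(y_k)$, we get
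$$\alpha_kF_k(y_k)=\frac{\rho_k}{2-\rho_k}(y_k-x_k).$$
This proves (3.12). Since $\lambda_k<2$, the rest follows from Theorem 3.2. ■

## 4. Examples

We illustrate the criteria with two parameter schedules, and then examine exact projections.

**Example 4.1.** Let $J$ be any infinite set of indices, however sparse. In Algorithm 1.2 take $t_k=1$, with $\rho_k=3/2$ for $k\in J$ and $\rho_k=1/2$ otherwise. These parameters satisfy the hypotheses of [5, Theorem 3.2]. By (3.12), $\lambda_k=-3/2$ on $J$ and $\lambda_k=1/6$ elsewhere.

If $J$ has density zero, Theorem 3.9 gives convergence on every consistent problem with polyhedral $c$ and $q$. Nevertheless, Theorem 3.7 gives a smooth planar problem, with an ellipse as its solution set, for which
$$\operatorname{dist}(x_k,\Gamma)\ge\tfrac12\,(5/2)^{|J\cap[0,k)|}\operatorname{dist}(x_0,\Gamma)\to\infty.$$
No denominator vanishes along this run. Reversing the sign of $\alpha_k$ does not restore the theorem. The two values of $\lambda_k$ then become $3$ and $1/3$, and Theorem 3.8 applies.

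**Example 4.2.** Let the $\lambda_k$ be independent, equal to $1$ with probability $3/4$ and to $5/2$ with probability $1/4$. Then $\mathbb E[\lambda_k(2-\lambda_k)]=7/16>0$, so these are super relaxations in the sense of [12]. Fix a problem, an initial point and a measurable choice of subgradients. As in [12], inequality (3.6) makes $\|x_k-z\|^2$ a nonnegative supermartingale, so the iterates are almost surely bounded.

By Theorem 3.8, however, almost every realization of $\{\lambda_k\}$ sends the iterates to infinity on some planar problem. The exceptional null set in such results must therefore depend on the problem.

**Example 4.3.** In the LASSO experiments of [5], $Q$ is a singleton, and it is natural to use $P_Q$ in place of $P_{Q_k}$. Corollary 3.10 does not cover this variant of Algorithm 1.2. We show that it fails on a consistent $2\times2$ linear system for every constant pair $\rho,t\in(0,2)$.

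Take $C=C_k=\mathbb R^2$, $Q=\{0\}$ and $A=\operatorname{diag}(1,\sqrt\mu)$ with $0<\mu<1$, and put $r=\rho/2$. From $x_0=(1,w/\sqrt\mu)$, one step gives $x_1=(I+\zeta A^TA)(I-\beta A^TA)x_0$, where
$$\beta=\frac{r(1+w^2)}{1+\mu w^2},\qquad\zeta=\frac{t\beta^2(1+\mu^2w^2)}{(1-\beta)^2+\mu w^2(1-\beta\mu)^2}.$$
Both coefficients are unchanged when $x_0$ is rescaled.

If $(1+t)r\ge1$, take $w=0$. Then $x_k=\omega^kx_0$ with
$$\omega=1+\frac{r((1+t)r-1)}{1-r}\ge1.$$

If $(1+t)r<1$, choose $w_1>0$ with $1/(1+t)<r(1+w_1^2)<1$. On the rectangle $0\le w\le w_1$, $0\le\mu\le1$ we have $\beta<1$, so the function $Z(w,\mu)=\zeta-\beta-\beta\zeta(1+\mu)$ is continuous there. At $\mu=0$,
$$Z(w,0)=\frac{\beta((1+t)\beta-1)}{1-\beta},$$
which is negative at $w=0$ and positive at $w=w_1$. For small $\mu>0$ there is therefore a $w\in(0,w_1)$ with $Z(w,\mu)=0$. For this choice,
$$(1+\zeta)(1-\beta)=(1+\zeta\mu)(1-\beta\mu)=1+\beta\zeta\mu>1.$$
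Thus $x_k=(1+\beta\zeta\mu)^kx_0$ diverges geometrically. This case includes both pairs $(\rho,t)=(0.14,1)$ and $(0.5,0.5)$ used in [5].

## 5. Conclusions

A prescribed relaxation sequence makes the self-adaptive relaxed CQ iteration solve all consistent Euclidean split feasibility problems exactly when its distances to $[0,2]$ are summable and $\sum_k(\lambda_k(2-\lambda_k))^+=\infty$. Since the counterexamples consist of one planar inequality, the same criterion holds for Polyak's subgradient projection method. It gives the exact parameter range for the method of [5]. A guarantee for nonsummable backward or long steps thus needs something more, such as a restricted class of functions, randomness, or parameters that respond to the iterates.
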